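# Learning the Kalman Filter from Corrupted Observations: Huber Correction with One-Pass Update

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction in an unknown, partially observed linear dynamical system when an adversary controls each observation with probability $\eta$. Existing regret guarantees for learning the Kalman filter require clean observations. The robust filter of Chen et al. (2022) tolerates corruptions, but it requires known and uniformly stable dynamics, and its per-round error bound grows with the horizon $T$. We give a polynomial-time *one-pass* algorithm that handles unknown dynamics and corruptions together, for every non-explosive system and every $\eta<1/2$. Under Gaussian noise, its regret against the Kalman filter that knows the system and sees the clean data is $O(\eta\log(1/\eta)T+\log^3(1/\eta)\log T)$. With only $p\ge4$ noise moments, the leading term becomes $O(\eta^{1-2/p}T)$. Both leading terms are optimal in $\eta$, and the threshold $1/2$ cannot be improved. The algorithm builds on the recursively normalized Huber update that Wang et al. (2025) developed for heavy-tailed linear bandits.

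## 1. Introduction

A linear dynamical system generates outputs $y_t^*\in\mathbb R^m$ from a hidden state $x_t\in\mathbb R^d$ by
$$x_{t+1}=Ax_t+w_t,\qquad y_t^*=Cx_t+v_t. \tag{1}$$
If the system is known and the noise is Gaussian, the Kalman filter predicts $y_t^*$ optimally. In practice the system may be unknown, and some measurements may be grossly wrong.

Each difficulty has been treated separately. Tsiamis and Pappas (2023) and Ghai et al. (2020) learn the Kalman filter of an unknown system with polylogarithmic regret. They allow *non-explosive* systems, those with spectral radius $\rho(A)\le1$, such as random walks and constant-velocity models. Chen et al. (2022), answering a question of Schick and Mitter (1994), filter a known system when a random constant fraction of the observations is adversarial. They remark that regret methods for unknown systems do not suffice in their setting, because every good filter there is nonlinear.

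The two approaches do not combine directly. The outputs of a non-explosive system can grow polynomially, so an outlier can be recognized only by comparison with an accurate forecast. A forecast seems to require a model, and the model must be fitted to data in which both regressors and responses are corrupted. This leaves the following question: *can an unknown system be predicted from corrupted observations at the same rate as a known one?*

**Table 1.** Comparison under Gaussian noise. Chen et al. (2022) bound the state error with high probability. Our bound concerns the output error in expectation, since the state of an unknown system is not identifiable.

| Work | Dynamics | Corruption | Excess loss per round |
|---|---|---|---|
| Tsiamis and Pappas (2023); Ghai et al. (2020) | unknown, $\rho(A)\le1$ | none | $\mathrm{polylog}(T)/T$ |
| Chen et al. (2022) | known, $\sup_t\lVert A^t\rVert<\infty$ | $\eta<1/2$ | bound grows with $\log T$ |
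| **Hub-KF (Corollary 1)** | unknown, $\rho(A)\le1$ | $\eta<1/2$ | $O(\eta\log(1/\eta))+o(1)$ |
| **Lower bound (Theorem 2)** | known | $\eta<1/2$ | $\Omega(\eta\log(1/\eta))$ |

**Our Results.** We answer the question affirmatively. Our algorithm, Hub-KF, attains the optimal dependence on $\eta$ under both Gaussian and heavy-tailed noise. The adversary may see the whole trajectory and all corruption times in advance. The matrix $A$ may have Jordan blocks and arbitrarily close eigenvalues. The algorithm keeps a fixed-size buffer and solves convex programs whose size is polynomial in $d$ and $1/(1-2\eta)$ and independent of $T$. To our knowledge, it is the first method with bounded per-round error for this problem.

**Key Challenges and Techniques.** Wang et al. (2025) replace batch Huber regression with one mirror descent step per round. They normalize the loss using the previous round's confidence radius, which keeps the noiseless residual in its quadratic region. Bringing this recursion to our problem takes three steps.

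*(i) Recovering from invalid radii.* Runs of corruptions of every length eventually occur, so no bounded radius stays valid forever. We let the normalization factor $\sigma$ both grow and shrink, and control it jointly with the error $e$ through the potential $\sigma+e^2/\sigma$.

*(ii) Forecasting without a model.* Any bounded recurrence that fits the recent past also predicts the near future, even if it is far from the true recurrence. This breaks the circularity above.

*(iii) Decoding up to $1/2$ in polynomial time.* We use a nuclear-norm program on an exponentially weighted Hankel matrix, weakly anchored to the forecast. Its analysis needs no incoherence or frequency separation.

## 2. Related Work

**Learning to Predict Linear Systems.** Regret guarantees come from spectral filtering (Hazan et al., 2017) and from regression on past outputs (Ghai et al., 2020; Tsiamis and Pappas, 2023). Our last stage uses the latter approach, with the ridge analysis of Azoury and Warmuth (2001). Anava et al. (2015) allow missing observations at known times. Kim and Lavaei (2026) and Ruwanpathirana and Tyagi (2026) study robust parameter estimation. Our method never identifies the parameters.

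**Robust Filtering.** The closest work is Chen et al. (2022), from which we take the corruption model and the plan of screening observations with a coarse forecast. Saturated Kalman updates for known systems appear in Ruckdeschel (2010) and Yang and Boyd (2025). Fang et al. (2018) adapt the saturation level and prove bounded error for bounded outliers. Our scale update resembles the zooming quantizer of Brockett and Liberzon (2000), and our potential has the form of Huber's (1981) concomitant-scale objective.

**Robust Regression and Signal Recovery.** Chen et al. (2021) treat online regression with contaminated responses. Tani and Futami (2026) extend the update of Wang et al. (2025) to corrupted rewards. Both assume clean regressors. Chen and Chi (2014) combine a Hankel nuclear norm with an $\ell_1$ loss under an incoherence condition. Our forecast uses a commutation argument from adaptive signal recovery (Harchaoui et al., 2015) and subsampling along arithmetic progressions (Kaltofen and Pernet, 2014).

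## 3. One-Pass Prediction under Corruptions

### 3.1 Problem Setup

Let $b_1,b_2,\dots$ be independent Bernoulli$(\eta)$ coins, independent of (1), with $0<\eta<1/2$. In round $t$ the learner predicts $\hat y_t$ and then sees $y_t$. If $b_t=0$, then $y_t=y_t^*$. Otherwise $y_t$ is arbitrary, and may depend on the entire clean trajectory and on all coins. A smaller corruption rate is a special case.

The comparator is the filter with a gain $K$, run on the clean data:
$$\bar x_1=0,\qquad \iota_t=y_t^*-C\bar x_t,\qquad \bar x_{t+1}=A\bar x_t+K\iota_t. \tag{2}$$
The main example is the steady-state Kalman gain. Writing $|\cdot|$ for the Euclidean norm, the regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(|\hat y_t-y_t^*|^2-|\iota_t|^2\big).$$

All sequences are zero for $t\le0$. Let $a(z)=\det(I-zA)=\sum_{i=0}^da_iz^i$, and define
$$\xi_t=(a*y^*)_t=\sum_{i=0}^da_iy^*_{t-i}.$$
By (2) and the Cayley–Hamilton theorem, $\xi_t$ is a fixed linear function of $\iota_{t-d},\dots,\iota_t$.

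**Assumption 1 (System).** The pair $(A,C)$ is observable, $\rho(A)\le1$, and $F=A-KC$ satisfies $\rho(F)<1$.

**Assumption 2 (Moments).** For some $p\ge4$ and $\nu>0$, we have $\|\iota_t\|_{L^p}\le\nu$ and $\|\xi_t\|_{L^p}\le\nu$ for all $t$.

Since $F$ is stable, Assumption 2 holds whenever $x_1,w_t,v_t$ have uniformly bounded $p$-th moments. The noise may be dependent over time. The learner knows only $d,p,\nu$ and $\eta$.

Put $\gamma=\min\{1-2\eta,1/2\}$ and $\ell=\log(\mathrm e/\eta)$. Constants $c,c_0$ depend only on $(d,m,\gamma)$. Constants $c_*$ may also depend on $(A,C,K)$.

### 3.2 Reviewing Previous Efforts

On clean data, one predicts $y_t$ by least squares on its recent past. A single outlier can ruin this predictor. Clipping observations at the range of the signal helps little, since that range is already of order $\sqrt T$ for a random walk.

Chen et al. (2022) instead screen observations with a sum-of-squares program over the trajectory. Its constraints contain $A$ and $C$, and its size grows with time. We need a screening rule that has neither feature.

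### 3.3 Hub-KF: A Huber Loss-Based One-Pass Algorithm

Set $L=2^{18d^2}$, $\tau=64L^2$ and $\sigma_{\min}=\nu\eta^{-1/p}$. For a positive integer $\Lambda$, let
$$W=\big(272\,d\Lambda\lceil1/\gamma\rceil\big)^2,\quad n=\Lambda W,\quad \lambda=17\Lambda\sqrt W,\quad \kappa=\tfrac14\gamma W4^{-\Lambda}.$$
Take the least $\Lambda$ for which $2^\Lambda\ge80nL$. Then $n=\tilde O(d^8/\gamma^2)$, and
$$2d\lambda\le\gamma W/8,\qquad 20nL\,2^{-\Lambda}\le1/4. \tag{3}$$

Divide time into blocks of length $4n+1$, with block $0$ ending at time $0$. Index the times in a block by $k=-2n,\dots,2n$, and call $-n<k\le n$ its *core*.

The next three steps run separately on each output coordinate. After block $s$ they retain an estimate $\mu_s$ of the clean outputs on its core, and a normalization factor $\sigma_s$.

**Forecast.** Let $\mathcal A=\{\alpha\in\mathbb R^{d+1}:\alpha_0=1,\ \|\alpha\|_1\le2^d\}$. For $z\in\mathbb R^{2d}$, solve a linear program and set
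$$\hat\alpha\in\arg\min_{\alpha\in\mathcal A}\max_{d<j\le2d}|(\alpha*z)_j|,\qquad \mathrm{Next}(z)=-\sum_{i=1}^d\hat\alpha_iz_{2d+1-i}.$$
Start from $z=\mu_{s-1}$ on the core of block $s-1$. Fill in the later times in order, using stride $r=n/d$:
$$z_t=\mathrm{Next}(z_{t-2dr},\dots,z_{t-2r},z_{t-r}). \tag{4}$$
The values on block $s$ form the forecast $g$, which is available before that block begins.

**Decoding.** For $|i|,|j|\le n$, define
$$\omega_i=2^{-|i|/W},\qquad H(f)_{ij}=\omega_i\omega_jf_{i+j},\qquad \pi_k=\sum_{i+j=k}\omega_i\omega_j,$$
and let $\|f\|_\pi=\sum_k\pi_k|f_k|$. Once the observations $y$ of block $s$ have arrived, compute a point $\hat f$ that minimizes
$$\|y-f\|_\pi+\lambda\|H(f)\|_*+\kappa\|f-g\|_1 \tag{5}$$
to additive accuracy $\nu$. Here $\|\cdot\|_*$ is the nuclear norm.

**Huber Correction.** Let $\mathrm{Hub}_\tau$ be the Huber loss, whose derivative is clipping to $[-\tau,\tau]$. On the core, define the normalized loss $\mathcal L_s(\mu)=\sum_k\mathrm{Hub}_\tau((\hat f_k-\mu_k)/\sigma_{s-1})$. We take one mirror descent step from the forecast:
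$$\mu_s=\arg\min_\mu\Big\{\langle\mu,\nabla\mathcal L_s(g)\rangle+\frac{|\mu-g|^2}{2\sigma_{s-1}^2}\Big\}=g+\mathrm{clip}_{\tau\sigma_{s-1}}(\hat f-g), \tag{6}$$
where clipping is entrywise. The normalization factor is then updated recursively:
$$\sigma_s=\sigma_{\min}+\begin{cases}\sigma_{s-1}/4&\text{if no entry was clipped in (6)},\\ \tau\sigma_{s-1}&\text{otherwise.}\end{cases} \tag{7}$$

**Statistical Efficiency.** Let $g_t\in\mathbb R^m$ collect the forecasts of all coordinates. Our key lemma gives a confidence ball around $g_t$ whose radius does not grow with time or with the size of the state.

**Lemma 1 (Forecast error).** *There is a computable constant $c_0=m\,2^{O(d^2)}\gamma^{-O(d)}\ge1$ such that, with $\beta=3c_0\sigma_{\min}$ and $\Delta_t=|g_t-y_t^*|$,*
$$\mathbb E\big[\Delta_t^2\,\mathbf 1\{\Delta_t>\beta\}\big]\le2\eta\beta^2\qquad\text{for all }t\ge1.$$

**Predictor Construction.** Let $\Pi_t$ be the projection onto the ball of radius $\beta$ around $g_t$. We clean each observation by $\tilde y_t=\Pi_t(y_t)$. Set $h=d+\lceil\ell^2\rceil$ and $\phi_t=(\tilde y_{t-1},\dots,\tilde y_{t-h})\in\mathbb R^{mh}$. The prediction and its update are
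$$\hat y_t=\Pi_t(\Theta_t\phi_t),\quad V_t=V_{t-1}+\phi_t\phi_t^\top,\quad \Theta_{t+1}=\Theta_t+(\tilde y_t-\Theta_t\phi_t)\phi_t^\top V_t^{-1}. \tag{8}$$

> **Algorithm 1: Hub-KF**
>
> Initialize $\mu_0=0$, $\sigma_0=\sigma_{\min}$, $\Theta_1=0$ and $V_0=\nu^2I$. For blocks $s=1,2,\dots$:
> 1. Compute the forecast of each coordinate by (4).
> 2. In each round of the block, predict $\hat y_t$, receive $y_t$, and update by (8).
> 3. For each coordinate, solve (5), apply (6) and (7), and discard the raw observations.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\eta<1/2$, every adversary and every $T\ge1$, Hub-KF satisfies*
$$\mathrm{Reg}_T\le c_*\nu^2\Big(\eta^{1-2/p}\,T+\eta^{-2/p}\ell^2\log(2T)\Big).$$
*Moreover, $\mathbb E|\hat y_t-y_t^*|^2\le6\beta^2$ in every round.*

**Corollary 1.** *Suppose $\iota_t$ and $\xi_t$ are centered Gaussian with $L^2$ norms at most $\nu_0$. Under Assumption 1, Hub-KF with $p=4\ell$ and $\nu=\nu_0\sqrt p$ satisfies*
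$$\mathrm{Reg}_T\le c_*\nu_0^2\big(\eta\ell\,T+\ell^3\log(2T)\big).$$

On clean data, taking $\eta=1/(4T)$ recovers polylogarithmic regret. The next result shows that knowing the system cannot improve the leading terms. Its proof is a least-favorable-contamination argument in the tradition of Huber (1981) and Ruckdeschel (2010).

**Theorem 2.** *Consider the scalar random walk $y_t^*=\iota_1+\dots+\iota_t$, for which $A=C=K=1$. The following hold for every learner, even one that knows the system.*

1. *For standard Gaussian increments, some adversary forces $\mathrm{Reg}_T\ge\frac12\eta\log(1/\eta)(T-1)$.*
2. *For some i.i.d. increments satisfying Assumption 2, some adversary forces $\mathrm{Reg}_T\ge\frac13\nu^2\eta^{1-2/p}(T-1)$.*
3. *For standard Gaussian increments and $\eta=1/2$, some adversary forces $\mathrm{Reg}_T\ge T(T-1)/2$.*

**Computational Efficiency.** Hub-KF stores $O(mn+m^2h^2)$ numbers between rounds, and (8) costs $O(m^2h^2)$ operations. For each coordinate and block, it solves $O(n)$ linear programs of dimension $O(d)$ and one semidefinite program with matrices of order $O(n)$. None of these sizes depends on $t$ or $T$. As usual, solver time also depends polynomially on the bit length of the input.

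## 4. Analysis Sketch

This section explains the proof of Lemma 1. Appendices A and B contain the full proofs.

### 4.1 Case study of an ideal decoder

Ignore the noise, and let $e$ be the current error. Suppose the forecast has error at most $Le$. Suppose also that the decoder has error at most $e/4$ on most blocks, and is arbitrary on the rest.

Wang et al. (2025) prove by induction that their confidence radius is always valid. Here $\sigma$ sometimes underestimates $e$, so we track $\Phi=\sigma+e^2/\sigma$ instead. There are three cases.

- *The decoder succeeds and nothing is clipped.* Both $e$ and $\sigma$ shrink by a factor of $4$, and so does $\Phi$.
- *The decoder succeeds and clipping occurs.* Then $\sigma$ is much smaller than $e$, so the term $e^2/\sigma$ dominates. Enlarging $\sigma$ reduces $\Phi$ even if the error grows.
- *The decoder fails.* The Huber step has length at most $\tau\sigma$ in each entry, so $\Phi$ grows by a bounded factor.

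A small constant failure probability therefore makes $\Phi$ contract in mean square.

### 4.2 Analysis for unknown dynamics

**Forecast analysis.** The residual of a fitted recurrence on the true signal itself satisfies the true recurrence, because convolutions commute. A residual that is small at $d$ consecutive times is thus small at the next one. With stride $n/d$, only $O(d)$ such steps are needed, so the amplification $L$ does not depend on $n$.

**Decoder analysis.** Let $u$ be the decoding error. Clean observations outweigh corrupted ones by $\gamma\|u\|_\pi$, up to a fluctuation $\lambda\|H(u)\|_*$. The true Hankel matrix has rank at most $d$, so the regularizer cancels this fluctuation at a cost of $2d\lambda\|H(u)\|_{\rm op}$.

Each interior entry of $u$ is repeated about $W$ times along an antidiagonal, which makes this cost small. The argument fails at the two ends of the block. The weights there are exponentially small, so a very weak anchor to the forecast covers them.

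## 5. Discussion

### 5.1 Exogenous Inputs

Suppose (1) and (2) include a term $Bu_t$ with $B$ unknown. Assume the inputs $u_t$ are observed without corruption, are independent of the coins, and have $L^p$ norm at most $\nu$. Lemma 1 uses only the moment bound on $a*y^*$, so it still holds under Assumption 2. After appending the last $h$ inputs to $\phi_t$, the proof of Theorem 1 applies with the extra comparator coefficients $CF^{i-1}B$.

### 5.2 Dependence on the Dimension

The running time is polynomial in $d$, but the regret constant is $2^{O(d^2)}$. The constants of Chen et al. (2022) are polynomial in the parameters of their known, uniformly stable systems.

Some exponential dependence is necessary for our class. Take $d$-fold integrated standard Gaussian white noise, and let the adversary report zero. With probability $\eta^d$ the last $d$ observations carry no information. The oldest missing increment enters the next output with coefficient $\binom{2d-1}{d}$. The excess loss per round is therefore at least $\eta^d\binom{2d-1}{d}^2$ for $t>d$, which is at least $4^d/(16d)$ when $\eta=1/4$.

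## 6. Conclusion

We showed that the Kalman filter of an unknown non-explosive system can be learned in one pass from corrupted observations, with the optimal dependence on the corruption rate and the optimal breakdown point. The main tool is a recursively normalized Huber step that maintains a confidence ball without identifying the system.

Our constants are far from practical, and the algorithm needs upper bounds on $\eta$ and the noise level. Removing these inputs and finding the exact dependence on $d$ remain open.

## A. Forecast Error Analysis

Fix one output coordinate. Let $e_s$ be the maximum of $|\mu_s-y^*|$ on the core of block $s$, so that $e_0=0$. Define $\Phi_s=\sigma_s+e_s^2/\sigma_s$, and note that $e_s\le\Phi_s$.

Let $I_s$ be the union of blocks $s-1$ and $s$. Let $f^*$ be the sequence on $I_s$ that agrees with $y^*$ at the first $d$ times and satisfies $a*f^*=0$ afterwards. Put
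$$N_s=\max_{t\in I_s}|y_t^*-f_t^*|,\qquad M_s=2^\Lambda n^2(N_s+\nu).$$
The difference $y^*-f^*$ solves $a*(y^*-f^*)=\xi$ with zero initial values. Since $\rho(A)\le1$, the $i$-th coefficient of $1/a(z)$ has modulus at most $\binom{i+d-1}{d-1}\le(i+1)^{d-1}$. As $|I_s|\le10n$, Minkowski's inequality gives
$$\|N_s\|_{L^p}\le(10n)^d\nu,\qquad\|M_s\|_{L^p}\le c\nu. \tag{9}$$

We can also write $f^*_t=q^\top A_c^{\,t-\min I_s}q'$ for some vectors $q,q'$. Here $A_c$ is the $d\times d$ companion matrix of the recurrence, and $\rho(A_c)\le1$.

Call block $s$ *good* if its coins satisfy
$$\Xi:=\sup_{\|H(u)\|_*\le1}\ \sum_k(b_k-\eta)\pi_k|u_k|\le\lambda/2.$$
This event depends only on the coins of that block.

### A.1 Useful Lemmas

**Lemma 2 (Extrapolation).** *On block $s$, we have $\|g-f^*\|_\infty\le L(e_{s-1}+N_s)$. Consequently, $\|g-y^*\|_\infty\le Le_{s-1}+M_s$.*

**Lemma 3 (Good blocks).** *A block fails to be good with probability at most $\min\{1/(200\tau^4),\,5n\eta\}$.*

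**Lemma 4 (Decoding).** *If block $s$ is good, then $|\hat f_k-y_k^*|\le e_{s-1}/4+M_s$ on its core.*

**Lemma 5 (Potential).** *Let $G_s=1/4$ if block $s$ is good, and $G_s=5\tau^2$ otherwise. Then*
$$\Phi_s\le G_s\Phi_{s-1}+\sigma_{\min}+M_s^2/\sigma_{\min}.$$

### A.2 Proof of Lemma 2

We first analyze one call to $\mathrm{Next}$. Suppose $f\in\mathbb R^{2d+1}$ and $\alpha\in\mathcal A$ satisfy $(\alpha*f)_j=0$ for $d<j\le2d+1$. Suppose also that $|z_j-f_j|\le\epsilon$ for $j\le2d$.

For $d<j\le2d$, we have $|(\alpha*z)_j|\le2^d\epsilon$. By optimality the same bound holds for $\hat\alpha$, and hence $|(\hat\alpha*f)_j|\le2^{d+1}\epsilon$. Since convolutions commute,
$$\big(\alpha*(\hat\alpha*f)\big)_{2d+1}=\big(\hat\alpha*(\alpha*f)\big)_{2d+1}=0.$$
As $\alpha_0=1$, this gives $|(\hat\alpha*f)_{2d+1}|\le(2^d-1)2^{d+1}\epsilon$. Therefore
$$|f_{2d+1}-\mathrm{Next}(z)|\le|(\hat\alpha*f)_{2d+1}|+(2^d-1)\epsilon\le8^d\epsilon. \tag{10}$$

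By Cayley–Hamilton, every stride-$r$ subsequence of $f^*$ is annihilated by the coefficients of $\det(I-zA_c^r)$. These coefficients belong to $\mathcal A$ because $\rho(A_c^r)\le1$. So (10) applies to every call in (4).

On the core of block $s-1$, the error relative to $f^*$ is at most $e_{s-1}+N_s$. By induction, the error at most $jr$ steps past the core is at most $8^{dj}(e_{s-1}+N_s)$. Block $s$ ends $5n+1\le6dr$ steps past the core, and $8^{6d^2}=L$. The second claim follows from $L+1\le2^\Lambda$. ∎

### A.3 Proof of Lemma 3

If the block has no corruption, then $\Xi\le0$. This gives the bound $5n\eta$.

For the other bound, let $b'$ be an independent copy of the coins and let $\varepsilon_k$ be independent uniform signs. We symmetrize and then apply Lemma 7 to the 1-Lipschitz maps $x\mapsto(b_k-b_k')|x|$:
$$\mathbb E\,\Xi\le\mathbb E\sup_u\sum_k\varepsilon_k(b_k-b_k')\pi_k|u_k|\le\mathbb E\sup_u\sum_k\varepsilon_k\pi_ku_k.$$
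Let $J_k$ be the indicator matrix of the antidiagonal $i+j=k$. It is symmetric, $\pi_ku_k=\langle J_k,H(u)\rangle$, and $\sum_kJ_k^2=(2n+1)I$. Norm duality and Lemma 8 give
$$\mathbb E\,\Xi\le\mathbb E\Big\|\sum_k\varepsilon_kJ_k\Big\|_{\rm op}\le\sqrt{6n\log(4n+2)}.$$

By Cauchy–Schwarz on each antidiagonal, $\sum_k\pi_k^2u_k^2\le(2n+1)\|H(u)\|_F^2\le3n$ whenever $\|H(u)\|_*\le1$. Thus $\Xi$ is a convex, $\sqrt{3n}$-Lipschitz function of the coins. By Lemma 9, with probability at least $1-1/(200\tau^4)$,
$$\Xi\le\sqrt{6n\log(4n+2)}+\sqrt{6n\log(200\tau^4)}\le\sqrt{12n\log(1200\,n\tau^4)}.$$
Finally, $1200\,n\tau^4\le(80nL)^8\le2^{8\Lambda}$, so the last logarithm is at most $6\Lambda$. Hence $\Xi\le\sqrt{72}\,\Lambda\sqrt W\le\lambda/2$. ∎

### A.4 Proof of Lemma 4

**Weights.** We claim that
$$\pi_k\ge\tfrac W4\,2^{-|k|/W}\qquad\text{for }|k|\le2n-W. \tag{11}$$
By symmetry, take $k\ge0$. If $k\le n$, each $0\le i<W$ contributes $\omega_i\omega_{k-i}\ge\frac142^{-k/W}$. If $k>n$, each $k-n\le i\le n$ contributes exactly $2^{-k/W}$, and there are at least $W$ such indices.

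A matrix supported on one antidiagonal has operator norm equal to its largest absolute entry. Since $\omega_i\omega_j\le2^{-|i+j|/W}$, we obtain
$$\|H(u)\|_{\rm op}\le\sum_k2^{-|k|/W}|u_k|\le\frac4W\|u\|_\pi+2\cdot4^{-\Lambda}\|u\|_1.$$
The last step uses (11) for $|k|\le2n-W$, and $2^{-|k|/W}\le2\cdot4^{-\Lambda}$ for the other indices. By (3),
$$2d\lambda\|H(u)\|_{\rm op}\le\tfrac\gamma2\|u\|_\pi+\kappa\|u\|_1. \tag{12}$$

Now put $u=\hat f-f^*$. We compare the three terms of (5) at $\hat f$ and at $f^*$.

**Data term.** The difference $|y_k-\hat f_k|-|y_k-f_k^*|$ is at least $|u_k|-2N_s$ when $b_k=0$, and at least $-|u_k|$ when $b_k=1$. Also, $\sum_k\pi_k\le9n^2$. On a good block,
$$\begin{aligned}\|y-\hat f\|_\pi-\|y-f^*\|_\pi&\ge\sum_k(1-2b_k)\pi_k|u_k|-18n^2N_s\\&\ge\gamma\|u\|_\pi-\lambda\|H(u)\|_*-18n^2N_s.\end{aligned}$$

**Nuclear-norm term.** The companion representation shows that $H(f^*)$ has rank at most $d$. Lemma 6 and (12) give
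$$\lambda\|H(\hat f)\|_*-\lambda\|H(f^*)\|_*\ge\lambda\|H(u)\|_*-\tfrac\gamma2\|u\|_\pi-\kappa\|u\|_1.$$

**Anchor term.** By the triangle inequality and Lemma 2,
$$\kappa\|\hat f-g\|_1-\kappa\|f^*-g\|_1\ge\kappa\|u\|_1-10\kappa nL(e_{s-1}+N_s).$$

The three left-hand sides sum to at most $\nu$. On the right, the terms in $\|H(u)\|_*$ and $\|u\|_1$ cancel, leaving
$$\tfrac\gamma2\|u\|_\pi\le10\kappa nL(e_{s-1}+N_s)+18n^2N_s+\nu.$$
On the core, (11) gives $\pi_k\ge W2^{-\Lambda}/4$. Therefore
$$|u_k|\le20nL\,2^{-\Lambda}(e_{s-1}+N_s)+\frac{8\cdot2^\Lambda}{\gamma W}(18n^2N_s+\nu).$$
By (3), the first term is at most $(e_{s-1}+N_s)/4$. Since $\gamma W\ge288$, the second is at most $M_s/2$. Adding $|f_k^*-y_k^*|\le N_s$ and using $\frac54N_s\le M_s/2$ proves the lemma. ∎

### A.5 Proof of Lemma 5

Write $e,\sigma,\Phi$ for the values after block $s-1$, and let $M=M_s$ and $R=\sigma_{\min}+M^2/\sigma_{\min}$. We use $\sigma\ge\sigma_{\min}$ and the inequality
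$$\frac{(x+x')^2}{z+z'}\le\frac{x^2}{z}+\frac{x'^2}{z'}\qquad(z,z'>0). \tag{13}$$

**Good block, no clipping.** Here $\mu_s=\hat f$ on the core, so $e_s\le e/4+M$ by Lemma 4. Since $\sigma_s=\sigma/4+\sigma_{\min}$, (13) gives $\Phi_s\le\Phi/4+R$.

**Good block, clipping.** By Lemmas 2 and 4, both $g$ and $\hat f$ are within $Le+M$ of $y^*$ on the core. Each entry of $\mu_s$ lies between theirs, so $e_s\le Le+M$. Clipping implies $\tau\sigma<2(Le+M)$, and hence $\tau\sigma\le4(Le+M)^2/(\tau\sigma)$. With $\tau=64L^2$,
$$\Phi_s\le\sigma_{\min}+\frac{5(Le+M)^2}{\tau\sigma}\le\sigma_{\min}+\frac{10L^2e^2+10M^2}{\tau\sigma}\le\frac\Phi4+R.$$

**Arbitrary block.** By (6) and Lemma 2, $e_s\le Le+\tau\sigma+M$. By (7), $\sigma/4\le\sigma_s-\sigma_{\min}\le\tau\sigma$. Applying (13) and then Cauchy–Schwarz,
$$\Phi_s\le\tau\sigma+\frac{4(Le+\tau\sigma)^2}{\sigma}+R\le(\tau+4L^2+4\tau^2)\Phi+R\le5\tau^2\Phi+R.\qquad∎$$

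### A.6 Proof of Lemma 1

We dominate $\Phi_s$ by a process that the adversary cannot influence. Set $U_0=\sigma_{\min}$ and $D_0=0$, and define
$$U_s=\tfrac14U_{s-1}+\sigma_{\min}+M_s^2/\sigma_{\min},\qquad D_s=G_sD_{s-1}+(G_s-\tfrac14)U_{s-1}.$$
Lemma 5 and induction give $\Phi_s\le U_s+D_s$.

**Noise term.** Unrolling the recursion gives
$$U_s\le\tfrac43\sigma_{\min}+\sum_{i=1}^s4^{i-s}M_i^2/\sigma_{\min}.$$
By (9) and the choice of $\sigma_{\min}$, we have $\|M_i^2/\sigma_{\min}\|_{L^{p/2}}\le c\,\sigma_{\min}\eta^{2/p}$. In particular, $\|U_s\|_{L^2}\le c\,\sigma_{\min}$ because $p\ge4$.

**Corruption term.** The pair $(U_{s-1},D_{s-1})$ depends only on the clean trajectory and the coins of earlier blocks, so it is independent of $G_s$. Lemma 3 gives
$$\mathbb EG_s^2\le\tfrac1{16}+\tfrac18<\tfrac14,\qquad\|G_s-\tfrac14\|_{L^2}\le5\tau^2\sqrt{5n\eta}.$$
Thus $\|D_s\|_{L^2}\le\frac12\|D_{s-1}\|_{L^2}+c\,\sigma_{\min}\sqrt\eta$. It follows that $\|D_s\|_{L^2}\le2c\,\sigma_{\min}\sqrt\eta$ for all $s$.

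**Combining the terms.** For $t$ in block $s$, Lemma 2 bounds the forecast error of this coordinate by
$$L(U_{s-1}+D_{s-1})+\sigma_{\min}+M_s^2/\sigma_{\min}.$$
Sum over the $m$ coordinates and choose $c_0$ large enough. We obtain $\Delta_t\le\beta/3+Z+Z'$ for nonnegative random variables satisfying
$$\|Z\|_{L^{p/2}}\le\tfrac\beta3\,\eta^{2/p},\qquad\|Z'\|_{L^2}\le\tfrac\beta3\sqrt\eta.$$
The required $c_0$ is $m$ times a fixed polynomial in $L$, $2^\Lambda$ and $(10n)^d$, which has the stated order.

If $\Delta_t>\beta$, then $\max\{Z,Z'\}>\beta/3$, and so $\Delta_t\le3\max\{Z,Z'\}$. Hence
$$\begin{aligned}\mathbb E[\Delta_t^2\mathbf 1\{\Delta_t>\beta\}]&\le9\,\mathbb E[Z^2\mathbf 1\{Z>\beta/3\}]+9\,\mathbb EZ'^2\\&\le9(\beta/3)^{2-p/2}\,\mathbb EZ^{p/2}+\eta\beta^2\le2\eta\beta^2.\qquad∎\end{aligned}$$

## B. Regret Analysis

### B.1 Proof of Theorem 1

Since $|\hat y_t-g_t|\le\beta$, Lemma 1 gives $\mathbb E|\hat y_t-y_t^*|^2\le2\beta^2+2\mathbb E\Delta_t^2\le6\beta^2$. We now bound the regret.

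**Cleaning error.** Let $\delta_t=\tilde y_t-y_t^*$. Considering clean and corrupted rounds separately gives $|\delta_t|\le2\beta b_t+\Delta_t\mathbf 1\{\Delta_t>\beta\}$. By Lemma 1,
$$\Pr(\delta_t\ne0)\le3\eta,\qquad\mathbb E|\delta_t|\le4\eta\beta,\qquad\mathbb E|\delta_t|^2\le12\eta\beta^2. \tag{14}$$
Both $\hat y_t$ and $\tilde y_t$ lie in the ball around $g_t$, so $|\hat y_t-\tilde y_t|\le2\beta$. Therefore
$$\mathbb E|\hat y_t-y_t^*|^2\le\mathbb E|\hat y_t-\tilde y_t|^2+28\eta\beta^2. \tag{15}$$

**Online regression.** Fix a matrix $\Theta^*$. Write $r_t=\tilde y_t-\Theta_t\phi_t$, $\upsilon_t=\phi_t^\top V_t^{-1}\phi_t\in[0,1)$ and $\|X\|_V^2=\mathrm{tr}(XVX^\top)$. Expanding (8) gives
$$\|\Theta_{t+1}-\Theta^*\|_{V_t}^2=\|\Theta_t-\Theta^*\|_{V_{t-1}}^2+|\tilde y_t-\Theta^*\phi_t|^2-(1-\upsilon_t)|r_t|^2.$$
The projection $\Pi_t$ is nonexpansive and fixes $\tilde y_t$, so
$$|\hat y_t-\tilde y_t|^2\le\min\{|r_t|^2,4\beta^2\}\le(1-\upsilon_t)|r_t|^2+4\beta^2\upsilon_t.$$
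Also, $\upsilon_t\le-\log(1-\upsilon_t)=\log(\det V_t/\det V_{t-1})$. Summing over $t$ yields
$$\sum_{t=1}^T|\hat y_t-\tilde y_t|^2\le\sum_{t=1}^T|\tilde y_t-\Theta^*\phi_t|^2+\nu^2\|\Theta^*\|_F^2+4\beta^2\log\frac{\det V_T}{\det V_0}. \tag{16}$$

The coefficient bound used for (9) gives $\|y_t^*\|_{L^2}\le t^d\nu$, and (14) gives $\|\delta_t\|_{L^2}\le c\nu$. By the AM–GM and Jensen inequalities,
$$\mathbb E\log\frac{\det V_T}{\det V_0}\le mh\log\Big(1+\nu^{-2}\sum_{t=1}^T\mathbb E|\tilde y_t|^2\Big)\le c\,\ell^2\log(2T). \tag{17}$$

**Comparator.** By (2), the vector $Y_t=(y^*_{t-d},\dots,y^*_{t-1})$ equals $\mathcal O\bar x_{t-d}$ plus a fixed linear function of $\iota_{t-d},\dots,\iota_{t-1}$. Here $\mathcal O$ is the observability matrix, which has a left inverse $\mathcal O^+$. Hence
$$\bar x_t=A^d\mathcal O^+Y_t+\zeta_t,\qquad\|\zeta_t\|_{L^2}\le c_*\nu.$$
Unroll $\bar x_{t+1}=F\bar x_t+Ky_t^*$ for $j=h-d$ steps:
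$$C\bar x_t=\sum_{i=1}^jCF^{i-1}Ky^*_{t-i}+CF^jA^d\mathcal O^+Y_{t-j}+CF^j\zeta_{t-j}.$$
Define $\Theta^*=(\Theta_1^*,\dots,\Theta_h^*)$ so that the first two terms equal $\sum_{i=1}^h\Theta_i^*y_{t-i}^*$.

Since $\|F^i\|$ decays geometrically, $\sum_i\|\Theta_i^*\|_F\le c_*$ uniformly in $h$. Since $j\ge\ell^2$, we also have $\|F^j\|\le c_*\eta$. Now
$$\tilde y_t-\Theta^*\phi_t=\iota_t+\chi_t,\qquad\chi_t=CF^j\zeta_{t-j}+\delta_t-\sum_{i=1}^h\Theta_i^*\delta_{t-i}.$$
Minkowski's inequality and (14) give $\mathbb E|\chi_t|^2\le c_*\eta\beta^2$.

The adversary may correlate $\chi_t$ with $\iota_t$, so we bound the cross term using the sparsity of $\delta$. For any $t,t'$, Hölder's inequality gives
$$\mathbb E\big[|\iota_t||\delta_{t'}|\big]\le\|\iota_t\|_{L^p}\|\delta_{t'}\|_{L^2}\Pr(\delta_{t'}\ne0)^{1/2-1/p}\le6\eta\beta\sigma_{\min}\le6\eta\beta^2.$$
The term in $\zeta$ contributes at most $c_*\eta\nu^2$ by Cauchy–Schwarz. Therefore
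$$\mathbb E|\tilde y_t-\Theta^*\phi_t|^2\le\mathbb E|\iota_t|^2+c_*\eta\beta^2. \tag{18}$$

Combining (15)–(18) gives $\mathrm{Reg}_T\le c_*\beta^2(\eta T+\ell^2\log(2T))$. Substituting $\beta=3c_0\nu\eta^{-1/p}$ proves the theorem. ∎

### B.2 Proof of Corollary 1

A centered Gaussian vector satisfies $\|X\|_{L^p}\le\sqrt p\,\|X\|_{L^2}$, so Assumption 2 holds. With $p=4\ell$, we have $\eta^{-2/p}\le\sqrt{\mathrm e}$ and $\nu^2=4\ell\nu_0^2$. The constant in Theorem 1 does not depend on $p$, and the claim follows. ∎

### B.3 Proof of Theorem 2

Let the increments be i.i.d. and symmetric. Suppose $\theta>0$ satisfies $\Pr(|\iota_t|\ge\theta)=\eta/(1-\eta)$. In a corrupted round, the adversary reports $y_{t-1}^*+\iota_t'$, where $\iota_t'$ is an independent increment conditioned on $|\iota_t'|\ge\theta$.

The increment $\iota_{t+1}$ is independent of the past, so the expected excess loss in round $t+1$ is $\mathbb E(\hat y_{t+1}-y_t^*)^2$. Reveal to the learner everything that happened before round $t$. Its only information about $\iota_t$ is then $z=y_t-y_{t-1}^*$, so the excess loss is at least $\mathbb E\,\mathrm{Var}(\iota_t\mid z)$.

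The event $|z|\ge\theta$ has probability $2\eta$. Given any such $z$, the round is corrupted with probability exactly $1/2$. The conditional law of $\iota_t$ is then an equal mixture of its prior and a point mass at $z$, with variance $z^2/4+\mathrm{Var}(\iota_t)/2$. The excess loss in round $1$ is nonnegative, so
$$\mathrm{Reg}_T\ge\eta\big(\theta^2/2+\mathrm{Var}(\iota_1)\big)(T-1).$$

*Part 1.* Integrating the Gaussian density over $\theta\le|x|\le\theta+1$ gives $2\eta\ge2(2\pi)^{-1/2}\exp(-\theta^2-1)$. Thus $\theta^2+2\ge\log(1/\eta)$, which gives the bound.

*Part 2.* Take $\theta=\nu(2\eta)^{-1/p}$. Let $\iota_t=\pm\theta$ with total probability $\eta/(1-\eta)$, and $\iota_t=0$ otherwise. Since $\xi_t=\iota_t$, Assumption 2 holds. Since $p\ge4$, we have $\theta^2/2\ge\nu^2\eta^{-2/p}/3$.

*Part 3.* Let the adversary report $-y_t^*$ instead. When $\eta=1/2$, the pairs of sequences $(y^*,y)$ and $(-y^*,y)$ have the same law. The best prediction is therefore zero, and its excess loss in round $t$ is $t-1$. ∎

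## C. Technical Lemmas

Below, the $\varepsilon_k$ are independent uniform signs.

**Lemma 6.** *If $\mathrm{rank}(X)\le d$, then $\|X+Y\|_*\ge\|X\|_*+\|Y\|_*-2d\|Y\|_{\rm op}$.*

*Proof.* Mirsky's (1960) inequality for ordered singular values gives $\|X+Y\|_*\ge\sum_i|s_i(X)-s_i(Y)|$. The right-hand side is at least $\|X\|_*+\|Y\|_*-2\sum_{i\le d}s_i(Y)$. ∎

**Lemma 7** (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). *For a bounded set $\mathcal S\subset\mathbb R^N$ and 1-Lipschitz maps $\varphi_k:\mathbb R\to\mathbb R$,*
$$\mathbb E\sup_{x\in\mathcal S}\sum_k\varepsilon_k\varphi_k(x_k)\le\mathbb E\sup_{x\in\mathcal S}\sum_k\varepsilon_kx_k.$$

**Lemma 8** (Tropp, 2015, Theorem 4.1.1). *For fixed symmetric $N\times N$ matrices $J_k$,*
$$\mathbb E\Big\|\sum_k\varepsilon_kJ_k\Big\|_{\rm op}\le\sqrt{2\Big\|\sum_kJ_k^2\Big\|_{\rm op}\log(2N)}.$$

**Lemma 9** (Boucheron et al., 2013, Theorem 6.10). *Let $X$ have independent coordinates in $[0,1]$, and let $\psi$ be convex and $B$-Lipschitz in the Euclidean norm. Then, for all $x>0$,*
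$$\Pr\big(\psi(X)>\mathbb E\psi(X)+x\big)\le\exp\big(-x^2/(2B^2)\big).$$
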